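\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\def\A{\mathcal{A}}\def\F{\mathcal{F}}\def\X{\mathcal{X}}\def\Z{\mathcal{Z}}
\def\M{\mathfrak{M}}
\def\sB{\mathsf{B}}\def\sD{\mathsf{D}}\def\sH{\mathsf{H}}
\def\sI{\mathsf{I}}\def\sK{\mathsf{K}}\def\sL{\mathsf{L}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Low-Tubal-Rank Tensor Recovery via Factorized Gradient Descent with Optimal Step-Size Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study factorized gradient descent (FGD) with spectral initialization for recovering a low-tubal-rank tensor of condition number $\kappa$ from noisy linear measurements. The known guarantees need $O(\kappa\log(1/\epsilon))$ iterations when the rank is exact and $O(\kappa/\epsilon)$ when it is overestimated, and their final error is $\kappa$ times the noise level. We improve all three bounds without changing the update rule. With step sizes fixed in advance, FGD needs $O(\sqrt\kappa\log(1/\epsilon))$ and $O(\sqrt\kappa\log^2(1/\epsilon))$ iterations in the two cases, after a start-up phase that does not depend on $\epsilon$. Its error is of the order of the noise level itself. We also prove lower bounds that match in both $\kappa$ and $\epsilon$. They hold for every step-size rule, adaptive or not, that keeps the iterates near their starting point.
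\end{abstract}

\begin{IEEEkeywords}
Low-tubal-rank tensor recovery, factorized gradient descent, over-parameterization, Chebyshev step sizes, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

Videos, hyperspectral images and many other multi-way signals are close to tensors of low tubal-rank, the notion of rank attached to the tensor singular value decomposition (t-SVD) \cite{km}. Low-tubal-rank tensor recovery asks for such a tensor $\X_\star$, given
\[
\mathbf y=\M(\X_\star)+\mathbf s,\qquad \M(\X)=(\langle\A_i,\X\rangle)_{i=1}^m,
\]
where $\mathbf s$ is noise. Convex methods compute a t-SVD in every iteration. Liu, Han, Tang, Zhao and Wang \cite{src} avoid this cost when $\X_\star\in\mathbb R^{n\times n\times n_3}$ is symmetric and T-positive semi-definite (T-PSD) with tubal-rank $r_\star$. They write the unknown as $\F*\F^*$, with $\F\in\mathbb R^{n\times r\times n_3}$ and $r_\star\le r\le n$, and run factorized gradient descent (FGD)
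\begin{equation}\label{eq:fgd}
\F_{t+1}=\F_t-\eta_t\,\M^*\big(\M(\F_t*\F_t^*)-\mathbf y\big)*\F_t
\end{equation}
from a spectral initialization with a constant step size.

Their main result \cite[Theorem 3]{src} has three limitations. The iteration count is proportional to the condition number $\kappa$. The error decays only like $1/t$ when the rank is overestimated. Finally, the limiting error is $\kappa w$, where $w$ is the spectral norm of $\M^*(\mathbf s)$. Chen and Zhang \cite{cz} recently obtained the same bounds for asymmetric tensors, and showed that $1/t$ is the true rate for a constant step size. This paper determines what \eqref{eq:fgd} can achieve when the step sizes may vary. Table~\ref{tab} gives the comparison.

\begin{table}[h]
\caption{Iterations to reach accuracy $\epsilon$, and limiting spectral-norm error, for gradient descent near the solution. The fourth row is Theorem~\ref{th:main} with $k=1$, omitting the start-up cost $t_0$.}
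\label{tab}\centering
\begin{tabular}{lcccc}\hline
Result & step sizes & exact rank & over rank & error\\\hline
Liu et al.\ \cite{src} & constant & $\kappa\log(1/\epsilon)$ & $\kappa/\epsilon$ & $\kappa w$\\
Chen and Zhang \cite{cz} (asymmetric) & constant & $\kappa\log(1/\epsilon)$ & $\kappa/\epsilon$ & $\kappa w$\\
Davis et al.\ \cite{ddj} (matrices) & adaptive & -- & $C_{\rm problem}\log^2(1/\epsilon)$ & noiseless\\
Theorem~\ref{th:main} & fixed in advance & $\sqrt\kappa\log(1/\epsilon)$ & $\sqrt\kappa\log^2(1/\epsilon)$ & $w$\\
Theorem~\ref{th:low} (lower bound) & any local rule & $\sqrt\kappa\log(1/\epsilon)$ & $\sqrt\kappa\log^2(1/\epsilon)$ & --\\\hline
\end{tabular}
\end{table}

\subsection{Main contributions}
\begin{itemize}
\item We give an explicit schedule with which FGD attains the accelerated factor $\sqrt\kappa$, with or without noise and with exact or overestimated rank. It uses no momentum, preconditioner or line search. In the noiseless over rank case, the rate $\kappa/t$ becomes $\exp(-c\sqrt t/\kappa^{1/4})$.
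\item We remove the factor $\kappa$ from the recovery error. This also holds for the constant-step algorithm of \cite{src}, and needs no early stopping.
\item We construct instances on which no local choice of step sizes is faster by more than a constant factor, even if it is made with full knowledge of the problem.
\end{itemize}

\subsection{Related work}
\subsubsection{Factorized recovery of tensors and matrices}
The analysis in \cite{src} follows that of Zhuo et al.\ \cite{zhuo} for matrices. Two other remedies for the slow over rank rate are known. Small initialization \cite{karnik,small} gives linear convergence down to a level set by the initial scale. With early stopping, its Frobenius error is of order $\sqrt{r_\star}\,\kappa w$ \cite{small}. Preconditioning gives linear convergence by changing the search direction \cite{apgd}. Neither falls under our lower bound. For Gaussian matrix sensing with exact rank, St\"oger and Zhu \cite{sz} reduce the sample size of spectrally initialized FGD to $O(\kappa^2rn)$, with $O(\kappa^2\log(1/\epsilon))$ iterations and a factor $\kappa$ in the error. We do not improve their sample size.

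\subsubsection{Non-constant step sizes}
The closest work is that of Davis, Drusvyatskiy and Jiang \cite{ddj}; see also \cite{dd}. They alternate many short steps with one long Polyak step. For noiseless over-parameterized matrix sensing this takes $O(\log^2(1/\epsilon))$ iterations, in a sufficiently small neighborhood and with problem-dependent constants. We take the alternation from them. Exponentially growing steps also appear in \cite{ho}.

Chebyshev step sizes for quadratics go back to Young \cite{young}. The recursive ordering that we use is that of Lebedev and Finogenov \cite{lf}, up to reversal, and its stability was analyzed by Agarwal, Goel and Zhang \cite{agz}. Such schedules have also been used to find stationary points of non-convex functions \cite{lzz}. Tsai et al.\ \cite{tsai} use polynomial bounds to limit the number of long steps in convex minimization, an idea related to the first half of our lower bound.

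\section{Notations and preliminaries}

We identify a tensor $\Z$ with its block circulant matrix $Z=\mathtt{bcirc}(\Z)$. The t-product, the tensor transpose and the tensor spectral norm then become the matrix product, transpose and spectral norm $\|\cdot\|$ \cite{km}. The Fourier transform block-diagonalizes $Z$. The blocks are the Fourier slices, and the tubal-rank is their largest rank.

Let $\mathbb S$ be the space of symmetric block circulant matrices. Its positive semi-definite elements are the T-PSD tensors. We write $\langle Z,Z'\rangle=\tr(Z^\top Z')$ and $|Z|=\langle Z,Z\rangle^{1/2}=\sqrt{n_3}\|\Z\|_F$. The letters $C,c$ denote positive absolute constants that may change from line to line. Numbered constants are absolute and fixed.

We rescale so that the nonzero eigenvalues of $X_\star$ lie in $[1,\kappa]$. Errors are thus measured in units of $\sigma_{\min}$, and only bounds on the extreme eigenvalues are needed. As in \cite{src}, the $\A_i$ are symmetric.

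\begin{definition}[T-RIP]
The map $\M$ satisfies the $(4r,\delta)$ T-RIP if $(1-\delta)\|\Z\|_F^2\le\|\M(\Z)\|_2^2\le(1+\delta)\|\Z\|_F^2$ for all symmetric $\Z$ of tubal-rank at most $4r$.
\end{definition}

\begin{definition}[Exact rank]
The rank is exact if every Fourier slice of $\X_\star$ has rank $r$.
\end{definition}

The condition $r=r_\star$ alone can leave some slices over-parameterized \cite{cz,apgd}.

Put $\sH=\M^*\M$ and $\sD=\sH-\sI$, both acting on $\mathbb S$. By polarization, the T-RIP gives $|\langle\sD Z,Z'\rangle|\le\delta|Z||Z'|$ for $Z,Z'\in\mathbb S$ of tubal-rank at most $2r$. Let $P$ be the projector onto the range of $X_\star$, let $P^\perp=I-P$, and let $\Pi Z=Z-P^\perp ZP^\perp$. Then $\Pi$ is the orthogonal projection onto a subspace $\mathbb T\subset\mathbb S$ whose elements have tubal-rank at most $2r$. For $Z$ as above and any orthogonal projector $Q\in\mathbb S$ of tubal-rank at most $r$,
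\begin{equation}\label{eq:rip}
|\Pi\sD Z|\le\delta|Z|,\qquad |(\sD Z)Q|\le\delta|Z|,\qquad \|\sD Z\|\le\delta|Z|.
\end{equation}
For the first two bounds, take $Z'=\Pi\sD Z$ and $Z'=\frac12((\sD Z)Q+Q\,\sD Z)$. The third follows from the second, with $Q$ of tubal-rank one containing a leading eigenvector of $\sD Z$ in its range.

Throughout, $\delta\le1/100$, and $W=\mathtt{bcirc}(\M^*(\mathbf s))$ satisfies $\|W\|\le w$. We set
\[
R=rn_3,\qquad k=\max\{1,\lceil10^4\delta^2R\rceil\},\qquad \rho=\sqrt{R/k},\qquad \ell=\log(3\kappa).
\]
Thus $1\le k\le R$ and $\delta\rho\le1/100$. Also $k=1$ whenever $\delta\le1/(100\sqrt R)$.

\section{Main results}
We describe the schedule, state the upper and lower bounds, and then give the lemmas and proofs. The section ends with the computational cost.

\subsection{Formulation of the step-size schedule}

Let $\mathcal P_r$ map a symmetric tensor to a nearest T-PSD tensor of tubal-rank at most $r$. It is computed by one T-eigenvalue decomposition. For an integer $q\ge1$, put
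\begin{equation}\label{eq:init}
\X^{(0)}=0,\qquad \X^{(i+1)}=\mathcal P_r\big(\X^{(i)}-\M^*(\M(\X^{(i)})-\mathbf y)\big),\qquad \F_0*\F_0^*=\X^{(q)}.
\end{equation}
The case $q=1$ is the spectral initialization of \cite{src}. Larger $q$ gives the warm start of Tu et al.\ \cite{tu}, for which the next bound is standard.

\begin{lemma}\label{lem:init}
We have $|F_0F_0^\top-X_\star|\le\sqrt R\,((2\delta)^q\kappa+3w)$.
\end{lemma}

For $d$ a power of two and $\alpha\in(0,\pi)$, define a list of $d$ step sizes by
\[
\Sigma(1,\alpha)=\Big(\frac1{3\kappa(1-\cos\alpha)}\Big),\qquad
\Sigma(2d,\alpha)=\big(\Sigma(d,\pi-\alpha/2),\ \Sigma(d,\alpha/2)\big).
\]
For a power of two $b\ge2$, the \emph{block} $\Sigma_b$ is the concatenation of $\Sigma(1,\pi/2),\Sigma(2,\pi/2),\Sigma(4,\pi/2),\dots,\Sigma(b/2,\pi/2)$. It has $b-1$ steps. Put $\tau_b=(b^2-1)/(9\kappa)$, which will turn out to be their sum. Finally, let
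\[
a_j=\frac{c_1}{\sqrt{kR}\,\ell}\Big(1-\frac1{200k}\Big)^j,\qquad H_j=20\log(\kappa/a_j^2),
\]
and let $b_j$ be the largest power of two not exceeding $2\min\{\sqrt\kappa,(a_0/a_j)^{1/6}\}$.

\begin{algorithm}[h]
\caption{FGD with scheduled step sizes}\label{alg}
\textbf{Input:} observations, $r$, $q$, and the bounds $\kappa,\delta,w$.\\
\textbf{Initialization:} compute $\F_0$ by \eqref{eq:init}. Every step below is the update \eqref{eq:fgd}.
\begin{algorithmic}[1]
\STATE \emph{Stage 1:} take $\lceil C_1k\kappa/a_0\rceil$ steps of size $1/(3\kappa)$.
\STATE \emph{Stage 2:} \textbf{for} epochs $j=0,1,2,\dots$, as long as $a_j\ge C_1kw$, \textbf{do}
\STATE \quad if $j\ge1$, take one \emph{long step} of size $1/(20a_{j-1})$;
\STATE \quad run the block $\Sigma_{b_j}$ exactly $\lceil H_j/\tau_{b_j}\rceil$ times.
\STATE \emph{Stage 3} (reached only if $w>0$): continue with steps of size $1/(3\kappa)$.
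\end{algorithmic}
\end{algorithm}

\subsection{Main theorems}

\begin{theorem}\label{th:main}
There are absolute constants $c_0,c_1,C_1,C$ with the following property. Suppose that $\M$ satisfies the $(4r,\delta)$ T-RIP with $\delta\le1/100$, that $\|\M^*(\mathbf s)\|\le w$, and that
\begin{equation}\label{eq:hyp}
\beta_0:=\sqrt{kR}\,\big((2\delta)^q\kappa+w\big)\le c_0.
\end{equation}
Let $t_0=Ck^{3/2}\kappa\sqrt R\,\ell$ and $\epsilon\in(0,1)$. Then Algorithm~\ref{alg} satisfies the following.

\noindent\textbf{(a)} If the rank is exact and the long steps are left out, then
\[
\|\F_t*\F_t^*-\X_\star\|\le\epsilon+Ckw\quad\text{for all }t\ge t_0+C\sqrt\kappa\log(1/\epsilon).
\]
\textbf{(b)} For every $r\ge r_\star$,
\[
\|\F_t*\F_t^*-\X_\star\|\le\epsilon+Ckw\quad\text{for all }t\ge t_0+Ck\sqrt\kappa\log^2(1/\epsilon).
\]
\textbf{(c)} If $\max\{8\beta_0,C_1kw\}\le a_j\le a_0\kappa^{-3}$ for some $j$, the algorithm may start with the blocks of epoch $j$. Then (b) holds with $t_0=Ck\sqrt\kappa\log^2(3\kappa R)$.

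\noindent\textbf{(d)} If the constant step $1/(3\kappa)$ is used throughout, then for all $t\ge1$,
\[
\|\F_t*\F_t^*-\X_\star\|\le Ck(\kappa/t+w).
\]
For exact rank, the bound improves to $C(e^{-t/(12\kappa)}+kw)$.
\end{theorem}

\begin{theorem}\label{th:low}
There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$ and $0<\epsilon\le c\kappa^{-24}$. There is a noiseless instance with $n_3=1$, condition number $\kappa$, $r=O(\kappa\log^4(1/\epsilon))$ and $\delta=\sqrt\epsilon$ such that the following holds. Run \eqref{eq:fgd} from the spectral initialization with any real step sizes. If
\[
\max_{i\le t}\|\F_i-\F_0\|\le\epsilon^{1/8}\qquad\text{and}\qquad\|\F_t*\F_t^*-\X_\star\|\le\epsilon,
\]
then $t\ge c\sqrt\kappa\log^2(1/\epsilon)$. There is also such an instance of exact rank, with the conclusion $t\ge c\sqrt\kappa\log(1/\epsilon)$.
\end{theorem}

\begin{remark}
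The instance in Theorem~\ref{th:low} is chosen before the step sizes, so adaptive rules are covered. The condition on $\|\F_i-\F_0\|$ is what we mean by a local rule. It leaves ample room, since $\F_0$ is within $\epsilon^{1/4}$ of a solution. Section~\ref{sec:cx} checks that the schedule in Theorem~\ref{th:main}(c) is local and attains the over rank bound. We make no claim about non-local trajectories.
\end{remark}

\begin{remark}
For $q=1$, condition \eqref{eq:hyp} reads $\delta\le c/(\kappa\sqrt{rn_3})$ and $w\le c/\sqrt{rn_3}$, and then $k=1$. The isometry condition printed in \cite{src} lacks the factor $\sqrt{n_3}$. That paper uses $\|\Z\|\le\|\Z\|_F$, which fails by this factor for the all-ones tube. The factor is present in the later work \cite{small}, and the T-RIP alone cannot do without it, as the following example shows.

Let $X_\star=Q+X'$ have exact rank. Here $Q$ is a rank-one projector in the zero-frequency slice, $QX'=0$, and $X'$ has $R-1\ge2$ nonzero eigenvalues, all equal to $\kappa$. The operator $\sH Z=Z-(\langle X',Z\rangle Q+\langle Q,Z\rangle X')/|X'|^2$ has $\delta=1/(\kappa\sqrt{R-1})$, and $\sH X_\star$ is a multiple of $X'$. Since FGD never increases the matrix rank, the error stays at least $1$ for all step sizes. So for $q=1$ our condition on $\delta$ is sharp up to a constant.
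\end{remark}

\begin{remark}
Let the $\A_i$ be the symmetric parts of tensors with i.i.d.\ centered sub-Gaussian entries of variance $1/m$, and let $s_i\sim\mathcal N(0,v^2/m)$ independently. If $m\gtrsim\delta^{-2}(rnn_3+\log(1/p))$, the T-RIP holds with probability $1-p$ \cite{trip}. With the same probability one may take $w\asymp v\sqrt{n_3(n+\log(n_3/p))/m}$ \cite[Proposition 3.3]{cz}. For $k=1$ and $\log(n_3/p)\le n$, our error is therefore $O(v\sqrt{nn_3/m})$, against $O(\kappa v\sqrt{nn_3/m})$ in \cite{src}.

The condition on $\delta$ holds for $q=1$ when $m\gtrsim\kappa^2r^2nn_3^2$. For $q\asymp\log(3\kappa R)$ it is free of $\kappa$. In that case $m\gtrsim r^2nn_3^2$ gives $k=1$, and $m\gtrsim rnn_3$ suffices at the price of the factors $k\le R$.
\end{remark}

\subsection{Signal--tail analysis}

For a factor $F$, put $X=FF^\top$, $E=X-X_\star$ and $G=\sH E-W$. One step of size $\eta$ gives $F_+=(I-\eta G)F$. We follow two quantities.

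\subsubsection{One step}
The \emph{signal residual} is $g=\Pi G$, and we write $u=|g|$. On $\mathbb T$ define
\[
\sL Z=X_\star Z+ZX_\star,\qquad \sK=\Pi\sH,\qquad \sB=\sK\sL.
\]
The operators $\sL$ and $\sK$ are self-adjoint, with spectra in $[1,2\kappa]$ and $[0.99,1.01]$. Hence $\sK^{-1/2}\sB\sK^{1/2}$ is self-adjoint with spectrum in $[1/2,3\kappa]$. We have $\|\sB\|\le3\kappa$ and $\|\sB^{-1}\|\le2$, and for every polynomial $p$,
\begin{equation}\label{eq:poly}
\|p(\sB)\|\le1.02\max_{1/2\le\lambda\le3\kappa}|p(\lambda)|.
\end{equation}

The \emph{tail} consists of the eigenvalues of $X$ beyond the largest $R_\star$, where $R_\star$ is the matrix rank of $X_\star$. Padding with zeros if necessary, put
\[
\phi=\sum_{i=1}^k\lambda_{R_\star+i}(X),\qquad \nu^2=\sum_{i=1}^k\lambda_{R_\star+i}(X)^2,\qquad z=\nu+\sqrt k\,w.
\]
Then $\nu\le\phi\le\sqrt k\,\nu\le\sqrt k\,|E|$, where the last step is the Hoffman--Wielandt inequality. For exact rank, $\phi=0$.

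\begin{lemma}\label{lem:step}
Suppose that $|E|\le1/400$.

\noindent(a) We have $|E|\le2(\rho z+u)$, $\|E\|\le3(z+u)$ and $\|G\|\le5(z+u)$.

If also $\eta>0$ and $\eta(\phi+\sqrt k\,w+u)\le1/5$, then:

\noindent(b) $g_+=(\sI-\eta\sB)g+\eta f$, where
\[
|f|\le C(z+u)(|E|+\eta|\sB g|),\qquad |E_+|+\|F_+-F\|^2\le C(|E|+\eta|\sB g|);
\]
(c) $\phi_+\le(1+8\eta u)\phi-\frac14\eta\nu^2+16\eta kw^2$.
\end{lemma}

The restriction on $\eta$ does not involve $\kappa$, so the lemma covers all three kinds of step.

\subsubsection{Sequences of steps}
In each of the next lemmas, time is counted from the start of the sequence.

\begin{lemma}\label{lem:const}
There is $c_2>0$ such that the following holds. If $\beta:=|E_0|+\sqrt R\,w\le c_2/\sqrt k$ and $\eta=1/(3\kappa)$, then for all $t$ we have $|E_t|\le1/400$ and
\[
\phi_t+u_t\le C\min\{k\kappa/t,\ \phi_0+u_0+ku_0^2\}+Ckw.
\]
For exact rank, also $u_t\le C(e^{-t/(12\kappa)}+kw)$.
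\end{lemma}

Now let $\eta_0,\eta_1,\dots$ repeat a block $\Sigma_b$ with $2\le b\le2\sqrt\kappa$. Put $h_t=\sum_{i<t}\eta_i$ and $p_{i,t}(\lambda)=\prod_{i\le l<t}(1-\eta_l\lambda)$.

\begin{lemma}\label{lem:cheb}
The steps of $\Sigma_b$ sum to $\tau_b\in[1/(3\kappa),4/9]$. For $i\le t$,
\begin{equation}\label{eq:stab}
\|p_{0,t}(\sB)\|\le2e^{-h_t/5},\qquad \|p_{i,t}(\sB)\|\le3b^2e^{-(h_t-h_i)/5}.
\end{equation}
If $t$ is the end of a block, then
\begin{equation}\label{eq:smooth}
\sum_{i<t}\eta_i\,e^{(h_t-h_i)/20}\,\|\sB\,p_{i+1,t}(\sB)\|\le Cb^4\ell.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:damp}
There is $c_3>0$ such that the following holds. Suppose that $0<a\le c_3/\ell$ and
\[
|E_0|\le1/400,\qquad \phi_0\le a,\qquad 16kw\le a,\qquad \beta:=\rho a+u_0\le c_3/(kb^2).
\]
Run $\Sigma_b$ exactly $\lceil H/\tau_b\rceil$ times, where $H=20\log(\kappa/a^2)$. Then throughout the run,
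\[
|E_t|\le\frac1{400},\qquad u_t\le4u_0e^{-h_t/20}+a,\qquad \phi_t\le\Big(1+\frac1{1000k}\Big)a.
\]
At its end, $|\sB g|\le Cb^4\ell\rho a^2$. For exact rank, the term $a$ in the bound on $u_t$ may be replaced by $16kw$.
\end{lemma}

\begin{remark}
The blocks make the signal residual quadratic in the size $a$ of the tail. A step of order $1/a$ then shrinks the tail, and raises the signal residual only to $O(b^4\ell\rho a)$. Long blocks amplify nonlinear errors by a power of $b$, so the block length is increased only as $a$ falls.
\end{remark}

\subsection{Main proofs}

\subsubsection{Proof of Lemma~\ref{lem:init}}
Put $E^{(i)}=X^{(i)}-X_\star$. The argument of $\mathcal P_r$ in \eqref{eq:init} is $X_\star-\sD E^{(i)}+W$, and $X^{(i+1)}$ is at least as close to it as $X_\star$ is. Hence $|E^{(i+1)}|^2\le2\langle E^{(i+1)},W-\sD E^{(i)}\rangle$. Since $E^{(i+1)}$ has matrix rank at most $2R$, we get $|E^{(i+1)}|\le2\delta|E^{(i)}|+2\sqrt{2R}\,w$. Iterate, starting from $|E^{(0)}|\le\kappa\sqrt R$. \hfill$\blacksquare$

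\subsubsection{Proof of Lemma~\ref{lem:step}}\leavevmode

\noindent\textbf{Proof of claim (a).}
Let $Q$ be the spectral projector of $X$ for $[0,1/2)$, and let $Y=XQ\in\mathbb S$. By Weyl's inequality, $Q$ and $P^\perp$ have the same rank and $Y$ carries exactly the tail. Thus $\|Y\|\le\min\{\nu,\|E\|\}$ and $|Y|\le|E|$. Also $|Y|\le\rho\nu$, because $Y$ has rank at most $R$.

The identity $X_\star Q=Y-EQ$ gives $|X_\star Q|\le2|E|$ and $\|Q-P^\perp\|=\|PQ\|\le\|X_\star Q\|\le2\|E\|$. Since $Y=QPX_\star Q+QEQ$, the matrix $\Xi=P^\perp EP^\perp-Y$ satisfies
\[
|\Xi|\le8\|E\||E|\le0.02\|E\|.
\]
By the definition of $g$,
\[
E=Y+\Xi+g+\Pi W-\Pi\sD E.
\]
Here $|\Pi W|\le\sqrt{2R}\,w$ and $\|\Pi W\|\le2w$. Taking Frobenius norms gives $0.97|E|\le\sqrt2\rho z+u$. This proves the first bound, and shows that $\delta|E|\le0.02(z+u)$. Taking spectral norms gives $0.98\|E\|\le2.02z+1.02u$. Finally, $\|G\|\le\|E\|+\delta|E|+w$ by \eqref{eq:rip}.

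\noindent\textbf{Proof of claim (b).}
By (a), $\eta\|G\|\le1$. Expanding $X_+=(I-\eta G)X(I-\eta G)$ gives
\[
E_+=E-\eta\sL g+\eta V,\qquad V=-(GE+EG)+\eta GXG.
\]
In an eigenbasis of $X_\star$ one sees that $|X_\star G|\le|\sL g|\le2|\sB g|$. Therefore
\[
\eta|GXG|\le\|G\|(|E|+2\eta|\sB g|),\qquad |V|\le\|G\|(3|E|+2\eta|\sB g|).
\]
This bounds $|E_+|$ and $\|F_+-F\|^2=\eta^2\|GXG\|$. The recursion for $g$ holds with $f=\Pi\sH V$. The matrix $\eta V=X_+-X+\eta\sL g$ has tubal-rank at most $4r$, so its T-eigenvalue decomposition splits it into two orthogonal parts of tubal-rank at most $2r$. Hence $|f|\le2|V|$ by \eqref{eq:rip}.

\noindent\textbf{Proof of claim (c).}
The matrix $X_+$ is the sum of $(I-\eta G)Y(I-\eta G)$ and a matrix of rank at most $R_\star$. By Weyl's inequality and Ky Fan's maximum principle, there is an orthogonal projector $S$ of rank $k$ such that $M=Y^{1/2}SY^{1/2}$ satisfies
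\begin{equation}\label{eq:kyfan}
\phi_+\le\tr M-2\eta\langle G,M\rangle+\eta^2|GM^{1/2}|^2.
\end{equation}
We have $|M|\le\tr M\le\phi$. Since $0\preceq M\preceq Y$, also $|M|^2\le\langle Y,M\rangle$.

Write $G=Y+\Gamma$, where $\Gamma=g+\Xi+P^\perp(\sD E-W)P^\perp$. Let $Q_M$ be the projector onto the range of $M$, which has dimension at most $k$. The range of $P^\perp Q_M$ lies in that of $P^\perp Y$, whose projector belongs to $\mathbb S$ and has tubal-rank at most $r$. So \eqref{eq:rip} and (a) give
\[
|\Gamma Q_M|\le u+|\Xi|+\delta|E|+\sqrt k\,w\le\theta+2u,\qquad \theta:=\nu/10+2\sqrt k\,w.
\]
Using $\eta\phi\le1/4$ and $\eta u\le1/4$, we obtain
\begin{align*}
2|\langle\Gamma,M\rangle|&\le2(\theta+2u)|M|\le\langle Y,M\rangle+\theta^2+4u\phi,\\
\eta|GM^{1/2}|^2&\le2\eta\phi\langle Y,M\rangle+2\eta\phi(\theta+2u)^2\le\tfrac12\langle Y,M\rangle+\theta^2+4u\phi.
\end{align*}
Substituting in \eqref{eq:kyfan} gives
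\[
\phi_+\le\langle S,Y-\tfrac\eta2Y^2\rangle+2\eta\theta^2+8\eta u\phi.
\]
The function $y-\eta y^2/2$ increases on $[0,1/\eta]$, so the first term is at most $\phi-\eta\nu^2/2$. The claim follows from $2\theta^2\le\nu^2/25+16kw^2$. \hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:const}}\leavevmode

\noindent\textbf{Upper bound for $|E_t|$.}
The iteration is gradient descent on $\Phi=\frac14\langle E,\sH E\rangle-\frac12\langle W,E\rangle$ over block circulant $F$. We have
\[
\tfrac18|E|^2-CRw^2\le\Phi\le|E|^2+CRw^2.
\]
So $|E_t|\le C\beta$ as long as $\Phi$ has not increased. In that case \eqref{eq:rip} gives $\|G\|\le C\beta$ and $|GX|\le C\kappa\beta$, and the error is at most $C\beta$ on the whole segment from $F_t$ to $F_{t+1}$. On this segment, the second derivative of $\Phi$ in a block circulant direction $U$ is
\[
\tfrac12\langle Z,\sH Z\rangle+\langle G,UU^\top\rangle\le(2.02\|F\|^2+\|G\|)|U|^2\le3\kappa|U|^2,\qquad Z=FU^\top+UF^\top.
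\]
So the next step does not increase $\Phi$ either. Hence $|E_t|+u_t\le C\beta$ and $\phi_t\le C\sqrt k\,\beta$ for all $t$. For small $c_2$, Lemma~\ref{lem:step} applies at every step.

\noindent\textbf{Upper bounds for $\phi_t$ and $u_t$.}
Put $\tilde u=|\sK^{-1/2}g|$, which is within one percent of $u$. Since $\eta|\sB g|\le u$, Lemma~\ref{lem:step}(b) gives $|f|\le C\beta(z+u)$. Therefore
\begin{equation}\label{eq:u}
\tilde u_+\le(1-\eta/4)\tilde u+C\eta\beta z.
\end{equation}
For exact rank $z=\sqrt k\,w$, and the last claim of the lemma follows. In general, convexity gives $\tilde u_+^2\le(1-\eta/4)\tilde u^2+C\eta\beta^2z^2$. Also $8u\phi\le\nu^2/16+300k\tilde u^2$. Put $\psi=\phi+2000k\tilde u^2$. By Lemma~\ref{lem:step}(c) and $k\beta^2\le c_2^2$,
\[
\psi_+\le\psi-\tfrac18\eta\nu^2-200\eta k\tilde u^2+17\eta kw^2\le\psi-\frac\eta{16k}\big(\psi^2-(17kw)^2\big).
\]
The last step uses $\psi^2/k\le2\nu^2+k\tilde u^2$, which holds because $\tilde u$ is small. Both $\psi$ and $17kw$ lie in $[0,1]$, where the right side increases with $\psi$. So $\chi=\max\{\psi-17kw,0\}$ obeys $\chi_+\le\chi-\eta\chi^2/(16k)$, and
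\[
\phi_t\le\min\{\psi_0,\ 16k/(\eta t)\}+17kw.
\]
The two bounds on $u_t$ follow by iterating \eqref{eq:u} from time $0$ and from time $\lceil t/2\rceil$, with $z\le\phi+kw$. \hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:cheb}}
Let $\lambda\in[0,3\kappa]$ and $x=1-\lambda/(3\kappa)=\cos\vartheta\in[0,1]$. Let $T_d$ be the Chebyshev polynomial of degree $d$. To a list of steps attach the product $\prod(1-\eta\lambda)$. Since $T_{2d}=2T_d^2-1$, induction shows that the product of $\Sigma(d,\alpha)$ is
\[
\frac{T_d(x)-\cos\alpha}{1-\cos\alpha}.
\]
Its modulus is at most $1/\sin^2(\alpha/2)$, and at most $1$ if $\alpha\ge\pi/2$. A proper prefix of $\Sigma(d,\alpha)$ is a concatenation of complete lists with angles above $\pi/2$. Its product is therefore at most $1$ in modulus.

We claim that the product of any contiguous segment of $\Sigma(d,\alpha)$ is at most $d^2/\sin^2(\alpha/2)$ in modulus. This is clear for $d=1$. A segment of $\Sigma(2d,\alpha)$ either lies in the second half, or is a segment of the first half followed by a prefix of the second. In both cases the inductive bound is at most
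\[
\frac{d^2}{\cos^2(\alpha/4)\sin^2(\alpha/4)}=\frac{(2d)^2}{\sin^2(\alpha/2)}.
\]
Consequently, prefixes of $\Sigma_b$ are bounded by $1$ and segments by $2b^2$.

The product of $\Sigma_b$ is $\pi_b=T_1T_2T_4\cdots T_{b/2}=\sin(b\vartheta)/(b\sin\vartheta)$. Differentiating at $\lambda=0$ shows that the steps sum to $\tau=\tau_b$. From $\pi_{2b}^2=\pi_b^2(1-b^2\pi_b^2\sin^2\vartheta)$ we get $\pi_{2b}^{-2}\ge\pi_b^{-2}+b^2\sin^2\vartheta$. Since $\pi_1=1$ and $\sin^2\vartheta\ge1-x$, it follows that
\[
|\pi_b|\le(1+\tau\lambda)^{-1/2}.
\]
For $\lambda\ge1/2$ the right side is at most $e^{-\tau/5}$. Split a product into a segment, complete blocks and a prefix, and apply \eqref{eq:poly}. This proves \eqref{eq:stab}.

For \eqref{eq:smooth}, let step $i$ lie in a block that is followed by $j$ complete blocks. Then $h_t-h_i\le(j+1)\tau$ and $\lambda|p_{i+1,t}|\le2b^2\lambda(1+\tau\lambda)^{-j/2}$. The blocks with $j<4$ contribute at most $C\tau\kappa b^2\le Cb^4$. For $j\ge4$ and $\lambda\ge1/2$, the number $(1+\tau\lambda)^{j/4}$ is at least $j\tau\lambda/4$ and at least $e^{j\tau/10}$. So that block contributes at most $Cb^2e^{-j\tau/20}/j$. These terms sum to at most $Cb^2\log(2/\tau)\le Cb^2\ell$. \hfill$\blacksquare$

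\subsubsection{Proof of Lemma~\ref{lem:damp}}
Put $\bar u_t=4u_0e^{-h_t/20}+a\le4\beta$. Note that $\eta_i\le1$, $h_t\le H+1$, and
\begin{equation}\label{eq:aH}
a(H+1)\le Cc_3\log(1/c_3).
\end{equation}
We prove by induction the three stated bounds, together with $\eta_t|\sB g_t|\le2\bar u_t$. Assume them for all $i<t$. Then $z_i\le3a$, and Lemma~\ref{lem:step} applies at time $i$. It gives $|E_{i+1}|\le C\beta\le1/400$ and
\begin{equation}\label{eq:f}
|f_i|\le C\bar u_i(\rho a+\bar u_i)\le C\beta\bar u_i.
\end{equation}
Unrolling the recursion for $g$ gives
\begin{equation}\label{eq:duh}
g_t=p_{0,t}(\sB)g_0+\sum_{i<t}\eta_i\,p_{i+1,t}(\sB)f_i.
\end{equation}
Since $\bar u_i\le e^{(h_t-h_i)/20}\bar u_t$, the bounds \eqref{eq:stab} yield, for small $c_3$,
\begin{equation}\label{eq:ut}
u_t\le2u_0e^{-h_t/5}+Cb^2\beta\,\bar u_t\le\bar u_t.
\end{equation}
Applying $\sI-\eta_t\sB$ to \eqref{eq:duh} only replaces $p_{\cdot,t}$ by $p_{\cdot,t+1}$. So the same estimate gives $|(\sI-\eta_t\sB)g_t|\le\bar u_t$, and hence $\eta_t|\sB g_t|\le2\bar u_t$.

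Summing the first inequality of \eqref{eq:ut} over earlier times and using \eqref{eq:aH}, we get $\sum_{i<t}\eta_iu_i\le Cb^2\beta\le Cc_3/k$. Lemma~\ref{lem:step}(c) now gives
\[
\phi_t\le\Big(a+\frac{(H+1)a^2}{16k}\Big)e^{Cc_3/k}\le\Big(1+\frac1{1000k}\Big)a.
\]
This closes the induction. The value of $H$ was used only to bound $\phi_t$. For exact rank, the induction therefore also runs with $16kw$ in place of $a$.

At the final time, $e^{-h_t/20}\le a^2/\kappa$. So \eqref{eq:f} gives
\[
|f_i|\le C(\rho a^2+e^{-h_i/20})\le C\rho a^2e^{(h_t-h_i)/20}.
\]
Apply $\sB$ to \eqref{eq:duh}. The first term is at most $6\kappa e^{-h_t/5}\le6a^2$. The sum is at most $Cb^4\ell\rho a^2$ by \eqref{eq:smooth}. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{th:main}}
By Lemma~\ref{lem:init}, $|E_0|+\sqrt R\,w\le4\beta_0/\sqrt k$. For small $c_0$, Lemma~\ref{lem:const} applies from $F_0$. Together with Lemma~\ref{lem:step}(a), it proves claim (d).

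\noindent\textbf{Proof of claim (b).}
We show that, for an absolute constant $C_2\ge1$, the blocks of each epoch $j$ start from a point with
\begin{equation}\label{eq:inv}
|E|\le1/400,\qquad \phi\le a_j,\qquad u\le C_2b_j^4\ell\rho a_j.
\end{equation}
If epoch $0$ is run, then $kw\le a_0/C_1$. Fix $C_1\ge32$ so large that Lemma~\ref{lem:const} gives $\phi+u\le a_0$ after Stage 1. Then \eqref{eq:inv} holds for $j=0$.

Assume \eqref{eq:inv} for $j$, and write $a=a_j$, $b=b_j$. Since $k\rho=\sqrt{kR}$, the choice of $b_j$ gives
\begin{equation}\label{eq:small}
kb^6\ell\rho a\le64c_1.
\end{equation}
So Lemma~\ref{lem:damp} applies once $c_1$ is small in terms of $C_2$. At the end of the epoch,
\begin{equation}\label{eq:end}
\phi\le\Big(1+\frac1{1000k}\Big)a,\qquad u\le2|\sB g|\le Cb^4\ell\rho a^2\le\frac{Cc_1a}k,\qquad |E|\le C\rho a.
\end{equation}
The last bound is Lemma~\ref{lem:step}(a). The constants here depend on neither $c_1$ nor $C_2$.

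The long step $\eta=1/(20a)$ thus meets the hypothesis of Lemma~\ref{lem:step}. Use part (c), with $\nu^2\ge\phi^2/k$ and $w\le a/(16k)$. Since $\phi-\phi^2/(80ka)$ increases on $[0,2a]$, for small $c_1$ we get
\[
\phi_+\le a+\frac ak\Big(\frac1{1000}-\frac1{80}+\frac1{320}+Cc_1\Big)\le a_{j+1}.
\]
Part (b) gives $u_++|E_+|\le C(u+|E|+\eta|\sB g|)\le Cb^4\ell\rho a$. Take $C_2$ to be twice this last constant, and then fix $c_1$. Since $b_j\le b_{j+1}$ and $a_j\le2a_{j+1}$, this and \eqref{eq:small} prove \eqref{eq:inv} for $j+1$.

By Lemmas~\ref{lem:step}(a) and \ref{lem:damp}, every iterate produced in epoch $j$ satisfies
\[
\|E\|\le Cb_j^4\ell\rho a_j\le C\kappa^2e^{-j/(200k)}.
\]
This is at most $\epsilon$ for all $j\ge j_\epsilon$, where $j_\epsilon\le Ck\log(3\kappa/\epsilon)$.

Next, every iterate of Stage 3 has $\|E\|\le Ckw$. If no epoch is run, then $a_0<C_1kw$ and this follows from (d). Otherwise the last epoch has $a\le2C_1kw$. At its end, \eqref{eq:end} gives $\phi+u+ku^2\le Ckw$ and $|E|+\sqrt R\,w\le C\rho a\le Cc_1/k$. For small $c_1$, Lemmas~\ref{lem:const} and \ref{lem:step}(a) then give the bound.

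It remains to count steps. Stage 1 has $O(k^{3/2}\kappa\sqrt R\,\ell)$ steps. Since $\tau_b\ge b^2/(12\kappa)$, the number of steps in epoch $j$ is at most $C\kappa H_j/b_j$, where
\begin{equation}\label{eq:count}
\kappa/b_j\le\sqrt\kappa+\kappa e^{-j/(1200k)},\qquad H_j\le C(\log(3\kappa R)+j/k).
\end{equation}
The exponential term contributes $O(k\kappa\log(3\kappa R))$ steps over all epochs. The term $\sqrt\kappa$ contributes $O(k\sqrt\kappa\log^2(3\kappa R/\epsilon))$ steps over the epochs $j<j_\epsilon$. Both $\kappa\log(3\kappa R)$ and $\sqrt\kappa\log^2(3\kappa R)$ are $O(\kappa\sqrt R\,\ell)$, so (b) follows.

\noindent\textbf{Proof of claim (c).}
At $F_0$ we have $\phi\le\sqrt k\,|E_0|\le3\beta_0$ and $u\le1.01|E_0|+\sqrt{2R}\,w\le8\beta_0$. So \eqref{eq:inv} holds for the given $j$, and the induction can start there. From then on $b_j\ge\sqrt\kappa$, so the exponential term in \eqref{eq:count} is absent. Stage 1 is absent as well.

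\noindent\textbf{Proof of claim (a).}
Now $\phi=0$. If epoch $j$ starts with $u\le a_j$, then by Lemma~\ref{lem:damp} it ends with $u\le4a_j^3+16kw\le a_{j+1}$. So that lemma applies in every epoch, and Stage 3 is treated as above.

The steps of each epoch sum to some $h\ge H_0\ge100$, and for such $h$ we have $4e^{-h/20}\le e^{-h/40}\le1/2$. Chaining the bounds of Lemma~\ref{lem:damp} gives $u\le4e^{-h/40}+Ckw$ throughout Stage 2, where $h$ is now the sum of all steps taken in that stage. By \eqref{eq:count}, reaching a given $h$ takes at most $C\sqrt\kappa(h+1)+Ck\kappa\log(3\kappa R)$ steps. Take $h=40\log(12/\epsilon)$ and apply Lemma~\ref{lem:step}(a). \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{th:low}}
Put $\Lambda=\log(1/\epsilon)$, $N=\lceil\sqrt\kappa\Lambda^2\rceil$, $J=\lfloor\Lambda/3\rfloor$ and $\omega=\epsilon^{1/8}$. By taking $c$ small, we make $N^3\omega$ smaller than any given absolute constant. We may assume $t\le N$.

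\noindent\textbf{The instance.}
The matrix $X_\star$ is diagonal, and $r=n$. Its diagonal consists of $4N^2+1$ \emph{single} entries $\sigma$, equally spaced from $1$ to $\kappa$, and $J$ \emph{pairs} $(1,0)$. The operator $\sH$ fixes the off-diagonal entries and multiplies each single entry by $1+\delta$. On the $j$th pair it acts by
\[
\begin{pmatrix}1&\gamma_j\\\gamma_j&1\end{pmatrix},\qquad \gamma_j=\delta e^{-j}\ge\epsilon^{5/6}.
\]
Let $\M(Z)$ list the coordinates of $\sH^{1/2}Z$ in an orthonormal basis of $\mathbb S$. Since $\|\sH-\sI\|=\delta$, the T-RIP holds. The spectral initialization has $F_0F_0^\top=\sH X_\star$. An orthogonal factor on the right of $F_0$ affects nothing, so we take $F_0$ diagonal and positive. All iterates are then diagonal.

\noindent\textbf{Long steps are expensive.}
The entry $\xi$ of $F$ that belongs to a single entry $\sigma$ obeys
\[
\xi_+-\sqrt\sigma=(1-\eta\tilde\lambda)(\xi-\sqrt\sigma),\qquad \tilde\lambda=(1+\delta)\xi(\xi+\sqrt\sigma)=2\sigma+O(\kappa\omega).
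\]
Let $p(\lambda)=\prod_{i<t,\,\eta_i>0}(1-\eta_i\lambda)$ and $\mu=\max_{[2,2\kappa]}|p|$. The points $2\sigma$ have spacing $\Delta=(2\kappa-2)/(4N^2)$. Markov's inequality for polynomials gives $|p'|\le2N^2\mu/(2\kappa-2)=\mu/(2\Delta)$ on $[2,2\kappa]$. Hence some interior grid point has $|p(2\sigma)|\ge\mu/2$, and every zero $1/\eta_i$ of $p$ is at distance at least $\Delta$ from it.

For this $\sigma$ and $\eta_i>0$ we get $|1-\eta_i\tilde\lambda|\ge(1-CN^2\omega)|1-2\eta_i\sigma|$. For $\eta_i\le0$ the factor is at least $1$. Therefore
\[
\epsilon\ge|\xi_t-\sqrt\sigma|\ge\tfrac14\mu\,|\xi_0-\sqrt\sigma|\ge\mu\delta/12,
\]
so $\mu\le12\sqrt\epsilon$. A polynomial of degree at most $t$ that is bounded by $1$ on $[-1,1]$ is bounded by $T_t(x)$ at $x>1$. After an affine change of variable, this gives $p(-1)\le\mu\,T_t(1+\frac3{\kappa-1})\le\mu e^{Ct/\sqrt\kappa}$. Thus
\begin{equation}\label{eq:cost}
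\frac\Lambda3+\sum_{i<t,\,\eta_i>0}\log(1+\eta_i)\le\frac{Ct}{\sqrt\kappa}.
\end{equation}
The instance without the pairs has exact rank, and \eqref{eq:cost} proves the claim for it.

\noindent\textbf{Many long steps are needed.}
In this proof, call a step long if $\eta\ge1/\omega$. Let $(\xi,\zeta)$ be the entries of $F$ that belong to a pair with parameter $\gamma$. They start at $(1,\sqrt\gamma)$. The corresponding entries of $G$ are
\[
G_1=\xi^2-1+\gamma\zeta^2,\qquad G_2=\gamma G_1+x,\qquad\text{where }x=(1-\gamma^2)\zeta^2.
\]
Locality gives $1-\eta G_1=\xi_+/\xi=1+O(\omega)$ and $x\le4\omega^2$. Hence
\begin{equation}\label{eq:pair}
x_+=x\,(1-\eta x+O(\omega))^2.
\end{equation}

Declare all pairs live at the start. Just before each long step, discard the live pairs with $\eta x\in[1/3,2]$ or $x\le16\epsilon$. A live pair has $x\ge4\epsilon$ at the start and after each long step. Any other step multiplies $x$ by at least $1-C\omega$. So live pairs always have $x>\epsilon$, and none is left at time $t$.

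Let $\Psi$ be the length of the union of the intervals $[\log x-1,\log x]$ over the live pairs. If there is a live pair, then $\Psi=1+\sum\min\{1,\mathrm{gap}\}$, summed over the gaps between consecutive values of $\log x$. Initially $\Psi\ge J/2$, and finally $\Psi=0$. Each round of discarding lowers $\Psi$ by at most $2+\log6+\log16$. For the pairs that remain live, \eqref{eq:pair} reads
\[
\log x_+=\log x+2\log|1-\eta x|+O(\omega).
\]
There are three cases.
\begin{itemize}
\item For a long step, $x(1-\eta x)^2$ is increasing on the set where $\eta x\notin[1/3,2]$, so it preserves the order. On that set, $2\log|1-\eta x|$ has total downward variation $2\log(3/2)<1$. So this term shrinks the gaps by at most $1$ in total.
\item For $\eta<0$, the term $2\log|1-\eta x|$ increases with $x$ and shrinks no gap.
\item For $0\le\eta<1/\omega$, this term is itself $O(\omega)$.
\end{itemize}
All the $O(\omega)$ terms together change $\Psi$ by at most $CJN\omega\le1$. So there are at least $c\Lambda$ long steps. Each adds at least $\Lambda/8$ to the sum in \eqref{eq:cost}, and hence $t\ge c\sqrt\kappa\Lambda^2$. \hfill$\blacksquare$

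\subsection{Complexity analysis}\label{sec:cx}

An iteration of Algorithm~\ref{alg} costs the same as one in \cite{src}, since only a scalar has changed. After the $q$ decompositions of the initialization, no t-SVD or inverse is computed. The savings in iterations therefore carry over to the operation count.

We finish by checking that the two theorems match. The over rank instance of Theorem~\ref{th:low} has $q=k=1$, $w=0$, $R=O(\kappa\Lambda^4)$ and $\beta_0=2\kappa\sqrt{R\epsilon}$. Theorem~\ref{th:main}(c) applies with an index $j$ for which $8\beta_0\le a_j\le16\beta_0$, and gives accuracy $\epsilon$ in $O(\sqrt\kappa\Lambda^2)$ steps. By the proofs above, $|E|+\eta|\sB g|\le C\kappa^2\ell\sqrt R\,a_j$ at each of them. Lemma~\ref{lem:step}(b) then bounds the total displacement of $F$ by $C\kappa^{5/2}\Lambda^5\epsilon^{1/4}\le\epsilon^{1/8}$. So the schedule is local, and the least number of steps for a local rule on this instance is $\Theta(\sqrt\kappa\log^2(1/\epsilon))$.

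\section{Conclusion}
Step sizes alone reduce the iteration count of FGD to $\sqrt\kappa\log(1/\epsilon)$ for exact rank and $\sqrt\kappa\log^2(1/\epsilon)$ for over rank, and neither order can be improved by a local rule. The recovery error does not grow with the condition number.

Three questions remain open. The start-up cost $t_0$ is nearly linear in $\kappa$ unless the initialization is as accurate as in Theorem~\ref{th:main}(c), and we do not know whether this is necessary. The factor $k$ exceeds one when $\delta$ is much larger than $1/\sqrt{rn_3}$, and it may be avoidable for random measurements. Finally, our analysis covers only T-PSD tensors, and the asymmetric model of \cite{cz} is the natural next case.

\begin{thebibliography}{99}
\bibitem{km} M. E. Kilmer and C. D. Martin, ``Factorization strategies for third-order tensors,'' \emph{Linear Algebra Appl.}, vol. 435, 2011.
\bibitem{src} Z. Liu, Z. Han, Y. Tang, X.-L. Zhao, and Y. Wang, ``Low-tubal-rank tensor recovery via factorized gradient descent,'' arXiv:2401.11940, 2024.
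\bibitem{cz} Y. Chen and L. Zhang, ``Local convergence rate of factorized gradient descent for overparameterized low-tubal-rank tensor sensing,'' arXiv:2612.16667, 2026.
\bibitem{ddj} D. Davis, D. Drusvyatskiy, and L. Jiang, ``Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth,'' arXiv:2409.19791, 2024.
\bibitem{zhuo} J. Zhuo, J. Kwon, N. Ho, and C. Caramanis, ``On the computational and statistical complexity of over-parameterized matrix sensing,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
\bibitem{karnik} S. Karnik, A. Veselovska, M. Iwen, and F. Krahmer, ``Implicit regularization for tubal tensor factorizations via gradient descent,'' preprint, 2024.
\bibitem{small} Z. Liu, H. Geng, X. Wang, Y. Tang, Z. Han, and Y. Wang, ``The power of small initialization in noisy low-tubal-rank tensor recovery,'' arXiv:2603.02729, 2026.
\bibitem{apgd} Z. Liu, Z. Han, Y. Tang, J. Fan, and Y. Wang, ``Efficient low-tubal-rank tensor estimation via alternating preconditioned gradient descent,'' arXiv:2512.07490, 2025.
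\bibitem{sz} D. St\"oger and Y. Zhu, ``Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity,'' arXiv:2408.13276, 2024.
\bibitem{dd} D. Davis and D. Drusvyatskiy, ``A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity,'' arXiv:2604.13393, 2026.
\bibitem{ho} N. Ho, T. Ren, S. Sanghavi, P. Sarkar, and R. Ward, ``An exponentially increasing step-size for parameter estimation in statistical models,'' arXiv:2205.07999, 2022.
\bibitem{young} D. Young, ``On Richardson's method for solving linear systems with positive definite matrices,'' \emph{J. Math. and Phys.}, vol. 32, 1953.
\bibitem{lf} V. I. Lebedev and S. A. Finogenov, ``Ordering of the iterative parameters in the cyclical Chebyshev iterative method,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 11, 1971.
\bibitem{agz} N. Agarwal, S. Goel, and C. Zhang, ``Acceleration via fractal learning rate schedules,'' arXiv:2103.01338, 2021.
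\bibitem{lzz} Y. Liu, Z. Zeng, and J. Zhang, ``Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization,'' arXiv:2611.33931, 2026.
\bibitem{tsai} C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He, ``Lower bounds for anytime acceleration of gradient descent,'' arXiv:2607.02053, 2026.
\bibitem{tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht, ``Low-rank solutions of linear matrix equations via Procrustes flow,'' in \emph{Proc. ICML}, 2016.
\bibitem{trip} F. Zhang, W. Wang, J. Hou, J. Wang, and J. Huang, ``Tensor restricted isometry property analysis for a large class of random measurement ensembles,'' \emph{Sci. China Inf. Sci.}, vol. 64, 2021.
\end{thebibliography}
\end{document}
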